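# The limits of viscosity selection: Which convex bilevel and multilevel problems admit a convergent algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity methods converge strongly for convex bilevel problems with a strongly convex upper-level objective. For weaker objectives, or for more levels, convergence of the iterates is usually proved under an error bound or a similar condition on the lower level. We determine when such conditions can be dropped. The lower-level objective is any smooth convex function with a minimizer on a real Hilbert space, accessed through an oracle. The $m$ upper-level objectives are known, convex and bounded on bounded sets, and the first is coercive. Excluding one two-dimensional case, we prove that a weakly convergent algorithm exists if and only if the upper levels satisfy a rotundity condition. A strongly convergent one exists if and only if they also satisfy a Kadec–Klee condition. One forward–backward scheme covers all the positive cases. The negative results hold for all adaptive algorithms, including randomized ones required to converge almost surely, even if penalized subproblems are solved exactly. We also show that $m+1$ iterated limits always suffice, and that in dimension at least $m+2$ some smooth hierarchies need all of them. In particular, in dimension three or more, no algorithm converges to a minimizer of least $\ell_1$-norm for every smooth convex loss.

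**Keywords:** convex bilevel optimization; forward–backward splitting; hierarchical optimization; iterated limits; oracle lower bound; strong convergence; viscosity approximation

**Mathematics Subject Classification:** 47J25, 65K10, 90C25, 90C29, 90C60, 54H05

## 1. Introduction

Training a classifier often involves goals of unequal priority: the weights should first fit the data, then be sparse, and then be small. Hierarchical optimization respects such priorities instead of trading them against each other. In a real Hilbert space $H$, the convex problem with $m$ upper levels is to find a point of $S_m$, where

$$S_0=\operatorname{argmin}_{x\in H}f(x),\qquad S_i=\operatorname{argmin}_{x\in S_{i-1}}\varphi_i(x),\quad i=1,\dots,m. \tag{1.1}$$

The case $m=1$ is the convex bilevel problem.

For $m=1$ and a smooth, strongly convex $\varphi_1$, the problem is solved by viscosity approximation [2–4]:

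$$x_{n+1}=\alpha_n(I-s\nabla\varphi_1)(x_n)+(1-\alpha_n)Tx_n,$$

where $T$ is the forward–backward operator of the lower level. Suantai and Janngam [1] combined a viscosity step with two inertial terms and proved strong convergence. Such theorems assume nothing about how fast the lower-level objective grows away from its minimizers.

The application in [1], an extreme learning machine, has all three goals mentioned above. To obtain a bilevel problem, the loss and the $\ell_1$-norm are merged with the small weight $\lambda_{\rm reg}=10^{-5}$. The adaptive choice of the regularization and viscosity parameters is left for future work. Letting $\lambda_{\rm reg}\to0$ restores the three-level problem, whose middle objective is not strongly convex. This suggests a general question: *for which upper levels does some algorithm converge for every smooth convex lower level?*

Several partial answers are known. For a merely convex $\varphi_1$ in finite dimensions, Cabot [5] and Solodov [6] obtained $\operatorname{dist}(x_n,S_1)\to0$. Convergence of the whole trajectory has been proved under conditions that tie the parameters to the growth of $f$, such as the Attouch–Czarnecki condition or a Hölderian error bound [5, 7, 8]; see [9] for recent developments. Iterations for three or more levels also use additional hypotheses [5, 10, 11]. Moudafi and Maingé [12] studied a selection by two successive limits.

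On the negative side, Bolte and Pauwels [13] constructed smooth convex counterexamples to several specific methods, and Abernethy et al. [14] showed that lexicographic optima can be unstable. Zhang et al. [15] proved that zero-respecting first-order methods cannot guarantee an accurate upper-level value within a fixed number of steps. These results do not exclude a cleverer algorithm that converges without a rate.

The contributions of this paper are as follows. In (i)–(iii), the upper levels are known and satisfy assumption (A2) of Section 3, while $f$ is accessed through an oracle.

(i) We give a forward–backward scheme that converges weakly under a rotundity condition (R), and strongly if a Kadec–Klee condition (K) also holds (Theorem 3.2).

(ii) We prove that (K) is necessary for any strongly convergent algorithm and, outside one two-dimensional case, that (R) is necessary for any weakly convergent one (Theorems 3.4 and 3.5).

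(iii) We determine the worst-case number of iterated limits needed for (1.1). It is $m+1$ when $\dim H\ge m+2$ (Theorem 3.6).

(iv) We apply these results to sparse classifiers and exhibit a bilevel problem that is solvable weakly but not strongly. We also show that two limits suffice for least-squares hierarchies of any depth (Section 4).

The positive results use classical tools: Tikhonov regularization [2] and the iterative regularization of Bakushinskii and Polyak [16]. For norms, conditions like (R) and (K) go back to Fan and Glicksberg [17]. Counting limits is the idea behind Hansen's solvability complexity index [18], and the link between regularization and Baire classes is due to Vinokurov [19]. The main new results are the lower bounds. They rest on Lemma 3.3, which hides the lower-level solution set from an exact oracle.

Section 2 fixes the computational model. Section 3 proves the main results, Section 4 gives the applications, and Section 5 concludes.

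## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a_+=\max\{a,0\}$, and we let $\mathbb N=\{1,2,\dots\}$. The dimension of a convex set is that of its affine hull. Let $\mathcal F$ be the class of convex functions $f:H\to\mathbb R$ that have a minimizer and a $1$-Lipschitz gradient.

**Definition 2.1.** A *query* is a proper, lower semicontinuous, strongly convex function $\psi$ on $H$. Its *center* is the minimizer of $\psi$. The *answer* for $f\in\mathcal F$ is $(y,f(y),\nabla f(y))$, where $y$ minimizes $f+\psi$.

If $\psi$ is the indicator function of $\{x\}$, the answer gives $f(x)$ and $\nabla f(x)$. We call this a *first-order query*. Other choices give $\operatorname{prox}_{cf}x$, or the exact solution of any strongly convex penalized problem.

**Definition 2.2.** A *procedure* makes finitely many queries and outputs a point of $H$. Each query, the decision to stop and the output are arbitrary functions of the earlier answers and of a random seed. For each fixed $f$, the centers and the output must be measurable in the seed.

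A *tower of height $k$* is a family of procedures with a common seed and outputs $x_{n_1,\dots,n_k}$, indexed by $\mathbb N^k$. It *solves* (1.1) *strongly* (*weakly*) if, for every $f\in\mathcal F$, almost surely all the successive strong (weak) limits in

$$\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\dots,n_k}$$

exist and the last one belongs to $S_m$. An *algorithm* is a tower of height one.

**Remark 2.3.** Procedures may depend on $\varphi_1,\dots,\varphi_m$ in any way. No continuity, linear span or computability restriction is imposed, so the model includes inertia, line searches, restarts and adaptive parameter rules. Our positive results use only deterministic first-order queries.

**Lemma 2.4.** [20] *The following statements hold.*

*(i) A convex function $\varphi:H\to\mathbb R$ that is bounded on bounded sets is Lipschitz on bounded sets and weakly lower semicontinuous. Its directional derivative is $\varphi'(p;u)=\max_{\xi\in\partial\varphi(p)}\langle\xi,u\rangle$.*

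*(ii) Let $F:H\to\mathbb R$ be convex and continuous, with a minimizer. Its Moreau envelope $f(y)=\min_z\{F(z)+\frac12\|y-z\|^2\}$ lies in $\mathcal F$ and has the same minimizers and minimum value as $F$. Moreover, $\nabla f=I-\operatorname{prox}_F$.*

*(iii) If $f\in\mathcal F$ and $\Psi$ is continuous and $\delta$-strongly convex, then $\operatorname{prox}_\Psi(I-\nabla f)$ is a $(1+\delta)^{-1}$-contraction whose fixed point minimizes $f+\Psi$.*

*(iv) Let $g$ be proper, lower semicontinuous and convex, with a minimizer, and let $\psi$ be continuous and strongly convex. As $\varepsilon\downarrow0$, the minimizer of $g+\varepsilon\psi$ converges strongly to the minimizer of $\psi$ over $\operatorname{argmin}g$.*

**Lemma 2.5.** [21] *Let $d_n\ge0$, $t_n\in(0,1)$ and $\sum t_n=\infty$. If $d_{n+1}\le(1-t_n)d_n+o(t_n)$, then $d_n\to0$.*

Let $\Omega=\{0,1\}^{\mathbb N}$ carry the product topology. In $\Omega$ or $\Omega\times\Omega$, let $\Sigma_0$ be the class of clopen sets, and let $\Sigma_{k+1}$ consist of the countable unions of complements of $\Sigma_k$ sets. For $k\ge1$, these are the usual additive Borel classes. They are preserved by continuous preimages.

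**Lemma 2.6.** [22, Sections 22 and 24] *Let $k\ge1$.*

*(i) A pointwise limit of continuous real functions on $\Omega$ has a point of continuity.*

*(ii) If $G$ is a $k$-fold iterated pointwise limit of continuous real functions on $\Omega$, then $\{G<a\}$ and $\{G>a\}$ belong to $\Sigma_k$'s successor class $\Sigma_{k+1}$ for every $a\in\mathbb R$.*

*(iii) There is a $\Sigma_k$ set $U\subset\Omega\times\Omega$ such that every $\Sigma_k$ subset of $\Omega$ equals a section $U_\alpha=\{\omega:(\alpha,\omega)\in U\}$.*

## 3. Main results

Throughout this section, we make the following assumptions.

(A1) The lower-level objective $f$ ranges over $\mathcal F$.

(A2) The functions $\varphi_1,\dots,\varphi_m:H\to\mathbb R$ are convex and bounded on bounded sets, and $\varphi_1$ has bounded sublevel sets.

By weak compactness, all the sets $S_i$ are nonempty. We also need the solution sets of the upper levels alone:

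$$D_0=H,\qquad c_i=\min_{D_{i-1}}\varphi_i,\qquad D_i=\operatorname{argmin}_{D_{i-1}}\varphi_i.$$

Consider the following conditions, each required for $i=1,\dots,m$.

(R) The function $\varphi_i$ is not constant on any nondegenerate segment contained in $D_{i-1}\setminus D_i$.

(K) If $x_n\in D_{i-1}$, $x_n\rightharpoonup x\notin D_i$ and $\varphi_i(x_n)\to\varphi_i(x)$, then $x_n\to x$.

For $m=1$, condition (R) says that no level set of $\varphi_1$, except possibly the lowest, contains a segment. Condition (K) is automatic in finite dimensions. Strongly convex objectives satisfy both.

### 3.1. A scheme for the positive cases

---

**Algorithm 1** Graded viscosity forward–backward method

**Initialization:** Let $r=2m+1$ and $x_1\in H$. Set

$$h_{2i-1}=(\varphi_i-c_i)_+,\quad h_{2i}=\operatorname{dist}(\cdot,D_i)\quad(1\le i\le m),\qquad h_r=\tfrac12\|\cdot\|^2.$$

For $n\in\mathbb N$:

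**Step 1.** Set $\varepsilon_n=n^{-1/(2r)}$ and $\Psi_n=\sum_{l=1}^r\varepsilon_n^{\,l}h_l$.

**Step 2.** Compute $x_{n+1}=\operatorname{prox}_{\Psi_n}(x_n-\nabla f(x_n))$.

---

**Remark 3.1.** Each iteration uses one gradient of $f$. The proximal step involves only the known upper levels. We make no claim about its cost.

**Theorem 3.2.** *If (R) holds, then Algorithm 1 solves (1.1) weakly. If (K) also holds, then it solves (1.1) strongly.*

*Proof.* **Step 1: The target point.** Let $j\in\{0,\dots,m\}$ be the largest index with $S_0\cap D_j\ne\emptyset$, and put $q=2j+1$. By induction, $S_i=S_0\cap D_i$ for $i\le j$. Thus, $S_j$ is the set of minimizers of $f$ at which $h_1,\dots,h_{q-1}$ vanish.

We claim that $h_q$ has a unique minimizer $\bar x$ on $S_j$, and that $\bar x\in S_m$. This is clear if $j=m$. If $j<m$, then $S_j\subset D_j\setminus D_{j+1}$, and $h_q=\varphi_{j+1}-c_{j+1}>0$ on $S_j$. Its minimizers form the convex set $S_{j+1}$, which is a singleton by (R). Hence, $S_m=S_{j+1}=\{\bar x\}$.

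**Step 2: The penalized minimizers.** Let $y_n$ minimize $f+\Psi_n$. Comparison with $\bar x$ gives

$$f(y_n)-\min f+\sum_{l=1}^{q}\varepsilon_n^{\,l}h_l(y_n)\le\varepsilon_n^{\,q}\big(h_q(\bar x)+O(\varepsilon_n)\big).$$

All the terms on the left are nonnegative. Therefore,

$$f(y_n)\to\min f,\qquad h_l(y_n)\to0\ \ (l<q),\qquad\limsup_n h_q(y_n)\le h_q(\bar x).$$

In particular, $h_1(y_n)$ is bounded, so $\{y_n\}$ is bounded by (A2). By weak lower semicontinuity and Step 1, its only weak cluster point is $\bar x$. Hence, $y_n\rightharpoonup\bar x$ and $h_q(y_n)\to h_q(\bar x)$.

If $j=m$, then $\|y_n\|\to\|\bar x\|$, so $y_n\to\bar x$. If $j<m$, then $\varphi_{j+1}(y_n)\to\varphi_{j+1}(\bar x)$ and $\operatorname{dist}(y_n,D_j)\to0$. When (K) holds, we apply it to the projections of $y_n$ onto $D_j$ and again obtain $y_n\to\bar x$.

**Step 3: Tracking.** The function $\Psi_n$ is $\delta_n$-strongly convex, where $\delta_n=n^{-1/2}$. Add the strong convexity inequalities at $y_n$ and $y_{n+1}$, and use Lemma 2.4 (i). For some constant $M$,

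$$\delta_{n+1}\|y_{n+1}-y_n\|^2\le(\Psi_n-\Psi_{n+1})(y_{n+1})-(\Psi_n-\Psi_{n+1})(y_n)\le M(\varepsilon_n-\varepsilon_{n+1})\|y_{n+1}-y_n\|.$$

Since $\varepsilon_n-\varepsilon_{n+1}=O(\varepsilon_n/n)$, we obtain $\|y_{n+1}-y_n\|=o(\delta_n)$. By Lemma 2.4 (iii),

$$\|x_{n+1}-y_{n+1}\|\le(1+\delta_n)^{-1}\|x_n-y_n\|+o(\delta_n).$$

Lemma 2.5 gives $\|x_n-y_n\|\to0$, and Step 2 completes the proof. □

### 3.2. Hiding the lower-level solution set

An exact oracle can test whether a point belongs to $S_0$, and a procedure can depend discontinuously on the answer. To overcome this, we place $S_0$ in an affine subspace whose slope is never found exactly.

Let $p\in H$, let $W$ be a closed subspace, and let $u,e\in H$ be linearly independent modulo $W$. For $s\in[0,1)$, define

$$J_s:\mathbb R\times W\to H,\qquad J_s(t,w)=p+t(u+se)+w.$$

**Lemma 3.3.** *For $\omega\in\Omega$ and $k\in\mathbb N$, let $K^k_\omega$ be nonempty closed convex subsets of a fixed bounded subset of $[0,\infty)\times W$. Put $K_\omega=\bigcap_kK^k_\omega$. Suppose that*

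*(a) $K^k_\omega$ decreases with $k$ and depends only on $\omega_1,\dots,\omega_k$;*

*(b) $K_\omega\cap(\{0\}\times W)$ does not depend on $\omega$.*

*Then, for every countable family of procedures, there are $s\in[0,1)$ and functions $f_\omega\in\mathcal F$ with $\operatorname{argmin}f_\omega=J_s(K_\omega)$ that have the following property. If $x(\omega)$ is the output of one of the procedures on $f_\omega$, and $\chi:H\to\mathbb R$ is bounded and continuous, then $\omega\mapsto\mathbb E\,\chi(x(\omega))$ is continuous.*

*Proof.* **Step 1: The functions.** Let $I_k(s)=2^{-k}\big[\lfloor2^ks\rfloor,\lfloor2^ks\rfloor+1\big]$ and

$$C^k_{\omega,s}=\{p+tu+\sigma e+w:\ (t,w)\in K^k_\omega,\ \sigma\in tI_k(s)\}.$$

These sets are closed and convex, decrease with $k$, and lie in a fixed ball. Their intersection is $Z_{\omega,s}=J_s(K_\omega)$, which is nonempty by weak compactness. Define

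$$F_{\omega,s}(x)=\sup_k2^{-k}\operatorname{dist}^2(x,C^k_{\omega,s}).$$

This function is convex and satisfies

$$0\le F_{\omega,s}\le\operatorname{dist}^2(\cdot,Z_{\omega,s}), \tag{3.1}$$

so it is continuous. Its zero set is $Z_{\omega,s}$. Let $f_{\omega,s}$ be its Moreau envelope. By Lemma 2.4 (ii), $f_{\omega,s}\in\mathcal F$ and $\operatorname{argmin}f_{\omega,s}=Z_{\omega,s}$.

**Step 2: Answers that use finitely many digits.** Call $(\omega',s')$ *$k$-close* to $(\omega,s)$ if the first $k$ entries of $\omega'$ and $\omega$ agree and $I_k(s')=I_k(s)$. In that case, the first $k$ sets of Step 1 agree.

Let $y\notin Z_{\omega,s}$ and $z=\operatorname{prox}_{F_{\omega,s}}y$, so that $y-z\in\partial F_{\omega,s}(z)$. By (3.1), the subdifferential is $\{0\}$ at every point of $Z_{\omega,s}$. Hence, $z\notin Z_{\omega,s}$, and $F_{\omega,s}$ is bounded below by a positive constant on a small ball around $z$.

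On this ball, the terms of index greater than $k$ in the supremum are $O(2^{-k})$, uniformly in the parameters. For large $k$, it follows that $F_{\omega',s'}=F_{\omega,s}$ on the ball for all $k$-close pairs. These pairs therefore give the same proximal point $z$. Thus, their envelopes have the same value and gradient at $y$.

Choose continuous linear functionals $t^*,\sigma^*$ on $H$ that vanish on $W$ and satisfy $t^*(u)=\sigma^*(e)=1$ and $t^*(e)=\sigma^*(u)=0$. Call a query $\psi$ with center $x$ *harmless* for $(\omega,s)$ if $x\notin Z_{\omega,s}$ or $t^*(x-p)=0$. We claim that a harmless query has the same answer for all $k$-close pairs once $k$ is large.

Suppose first that $x\notin Z_{\omega,s}$. The point $y$ in the answer is characterized by $-\nabla f_{\omega,s}(y)\in\partial\psi(y)$. If $y\in Z_{\omega,s}$, this would give $y=x$, which is impossible. Thus, $y\notin Z_{\omega,s}$, and the claim follows from the agreement of values and gradients at $y$.

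Suppose next that $x\in Z_{\omega,s}$ and $t^*(x-p)=0$. By (b), the point $x$ belongs to every $Z_{\omega',s'}$, and the answer is always $(x,0,0)$. This proves the claim.

**Step 3: Choice of the slope.** When $t^*(x-p)\ne0$, call $\sigma^*(x-p)/t^*(x-p)$ the *slope* of $x$. The center of a query that is not harmless for $(\omega,s)$ has slope $s$.

Call $(\omega',s')$ a *reference pair* if $\omega'$ has finitely many ones and $s'$ is dyadic. There are countably many reference pairs, and every pair is $k$-close to one of them for each $k$.

For each reference pair, each procedure and each $i$, the slope of the center of the $i$th query is a real random variable; we set it to $-1$ when it is undefined. These variables have countably many atoms in total. Choose $s\in[0,1)$ that is not such an atom, and put $f_\omega=f_{\omega,s}$. For almost every seed, none of these slopes equals $s$.

**Step 4: Continuity.** Fix such a seed, any $\omega$, and one of the procedures. We show by induction that all its queries on $f_\omega$ are harmless. If the first $i-1$ queries are harmless, then by Step 2 some reference pair gives the same first $i-1$ answers. It therefore leads to the same $i$th query. The center of this query does not have slope $s$, so the query is harmless.

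There are finitely many queries, so Step 2 shows that the whole run is unchanged in a neighborhood of $\omega$. Thus, for almost every seed, the output is a locally constant function on $\Omega$. Dominated convergence completes the proof. □

### 3.3. Necessity of the two conditions

**Theorem 3.4.** *(i) If (R) fails at an index $i$ with $\dim D_{i-1}\ge3$, then no algorithm solves (1.1) weakly.*

*(ii) If (K) fails, then no algorithm solves (1.1) strongly.*

*Proof.* Let $i$ be the index at which the condition fails, and write $D=D_{i-1}$ and $\varphi=\varphi_i$.

**Step 1: Nearly flat directions.** In case (i), $\varphi$ is constant on a segment $[p-w,p+w]\subset D\setminus D_i$ with $w\ne0$. Put $w_j=(-1)^jw$ and $\delta=\|w\|$.

In case (ii), after passing to a subsequence, there are $p\in D\setminus D_i$ and $w_j\rightharpoonup0$ such that $p+w_j\in D$, $\varphi(p+w_j)\to\varphi(p)$ and $\|w_j\|\to\delta>0$. In particular, $D$ is infinite-dimensional.

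Put $c=\varphi(p)$ and take $z\in D_i$, so that $\varphi'(p;z-p)<0$. Choose $\xi\in\partial\varphi(p)$ with $\langle\xi,z-p\rangle=\varphi'(p;z-p)$. Then $\langle\xi,w_j\rangle=0$ in case (i), and $\langle\xi,w_j\rangle\to0$ in case (ii).

Let $u$ be a small positive multiple of $z-p$. The ratio $(\varphi(p+u)-c)/\langle\xi,u\rangle$ is then close to $1$, so there is $\gamma>0$ with

$$\varphi(p+u)<c-0.9\gamma,\qquad\langle\xi,u\rangle>-\gamma.$$

Choose $z'\in D$ with $z'-p\notin\operatorname{span}\{u,w\}$ in case (i), and with $z'-p\notin\mathbb Ru$ in case (ii). Let $e$ be a small positive multiple of $z'-p-u$. We can arrange that $\|u\|+\|e\|\le\delta$ and that, for all $s\in[0,1]$,

$$p+u+se\in D,\qquad\varphi(p+u+se)\le c-0.9\gamma,\qquad\langle\xi,u+se\rangle\ge-\gamma. \tag{3.2}$$

Set $\tau_j=100^{-j}$. We may assume that

$$|\varphi(p+w_j)-c|+|\langle\xi,w_j\rangle|\le0.01\gamma\tau_j,\qquad0.9\delta\le\|w_j\|\le1.1\delta. \tag{3.3}$$

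This is automatic in case (i). In case (ii), it holds along a subsequence. Since $w_j\rightharpoonup0$, we can choose that subsequence so that also

$$\sum_{j\ne l}|\langle w_j,w_l\rangle|\le\frac{\delta^2}4,\qquad\sum_j\|P_Vw_j\|^2\le\frac{\delta^2}8,$$

where $P_V$ is the orthogonal projection onto $V=\operatorname{span}\{u,e\}$.

Let $W$ be the closed span of the $w_j$. We check that $u,e$ are independent modulo $W$. In case (i), this follows from $\langle\xi,u\rangle<0=\langle\xi,w\rangle$ and the choice of $z'$. In case (ii), every finite sum $v=\sum\alpha_jw_j$ satisfies

$$\|v\|^2\ge\frac{\delta^2}2\sum\alpha_j^2,\qquad\|P_Vv\|^2\le\frac{\delta^2}8\sum\alpha_j^2.$$

Hence, $\|P_Vv\|\le\|v\|/2$ on $W$, and $W\cap V=\{0\}$.

**Step 2: Nested solution sets.** Define

$$Q_k=\overline{\operatorname{conv}}\{(\tau_j,(1-\tau_j)w_j):j\ge k\},\qquad Q_\infty=\bigcap_kQ_k.$$

By weak compactness, $Q_k$ is the convex hull of $Q_{k+1}$ and the point $(\tau_k,(1-\tau_k)w_k)$. A point of $Q_k$ with first coordinate zero therefore lies in $Q_{k+1}$, and by induction in $Q_\infty$. Conversely, the first coordinate vanishes on $Q_\infty$. In case (ii), the generating points converge weakly to $(0,0)$, so $Q_\infty=\{(0,0)\}$.

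It follows that the sets $K^k_\omega=Q_{1+\omega_1+\dots+\omega_k}$ satisfy the hypotheses of Lemma 3.3. Their intersection is $K_\omega=Q_{\nu(\omega)}$, where $\nu(\omega)=1+\sum_k\omega_k\in\mathbb N\cup\{\infty\}$.

Given an algorithm, take $s$ and $f_\omega$ from that lemma, and put

$$a_j=(1-\tau_j)(p+w_j)+\tau_j(p+u+se)\in D.$$

Then $J_s(Q_k)=\overline{\operatorname{conv}}\{a_j:j\ge k\}\subset D$. The functions $\varphi_1,\dots,\varphi_{i-1}$ are constant on $D$. Thus, every solution of (1.1) for $f_\omega$ minimizes $\varphi$ over $J_s(Q_{\nu(\omega)})$.

**Step 3: Location of the solutions.** By convexity, (3.2) and (3.3),

$$\varphi(a_j)\le c-0.89\gamma\tau_j,\qquad\langle\xi,a_j-p\rangle\ge-1.01\gamma\tau_j.$$

Let $k<\infty$, and let $x$ minimize $\varphi$ over $J_s(Q_k)$. Write $x=\theta a_k+(1-\theta)y$ with $\theta\in[0,1]$ and $y\in J_s(Q_{k+1})$. The subgradient inequality gives

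$$c-0.89\gamma\tau_k\ge\varphi(x)\ge c+\langle\xi,x-p\rangle\ge c-1.01\gamma\tau_k(\theta+0.01).$$

Hence, $\theta\ge0.87$.

In case (i), let $\ell$ be a continuous linear functional with $\ell(w)=1$ and $\ell(u)=\ell(e)=0$. Since $|\ell(y-p)|\le1$,

$$(-1)^k\ell(x-p)\ge0.87\cdot0.99-0.13>\tfrac12. \tag{3.4}$$

In case (ii), we have $0.88\delta\le\|a_j-p\|\le1.11\delta$ for all $j$, so

$$\|x-p\|\ge(0.87\cdot0.88-0.13\cdot1.11)\delta>\tfrac\delta2. \tag{3.5}$$

**Step 4: The contradiction.** In case (i), use the weakly continuous function $\chi(x)=\max\{-1,\min\{1,\ell(x-p)\}\}$. In case (ii), use $\chi(x)=\min\{1,\|x-p\|/\delta\}$.

Suppose that the algorithm converges in the stated sense. By Lemma 3.3 and dominated convergence,

$$G(\omega)=\lim_{n\to\infty}\mathbb E\,\chi(x_n(\omega))$$

is a pointwise limit of continuous functions.

In case (i), inequality (3.4) gives $G\ge1/2$ where $\nu$ is even, and $G\le-1/2$ where $\nu$ is odd. In case (ii), inequality (3.5) gives $G\ge1/2$ where $\nu$ is finite. Where $\nu=\infty$, the only solution is $p$, so $G=0$.

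In each case, both sets are dense in $\Omega$. Hence, $G$ has no point of continuity, contrary to Lemma 2.6 (i). □

A convex function that is constant on a nondegenerate segment attains there its minimum over the line containing that segment. Thus, (R) cannot fail at an index with $\dim D_{i-1}\le1$. Theorems 3.2 and 3.4 now give the classification.

**Theorem 3.5.** *Assume (A1) and (A2), and suppose that none of $D_0,\dots,D_{m-1}$ has dimension two. Then:*

*(i) some algorithm solves (1.1) weakly if and only if (R) holds;*

*(ii) some algorithm solves (1.1) strongly if and only if (R) and (K) hold.*

*In either case, Algorithm 1 is such an algorithm.*

For bilevel problems, the dimension hypothesis is simply $\dim H\ne2$.

### 3.4. The number of limits

When one limit is not enough, the viscosity parameters can be sent to zero one after another. In the worst case, no method saves even one of these limits.

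**Theorem 3.6.** *(i) Under (A1) and (A2), a tower of height $m+1$ solves (1.1) strongly. If $\varphi_m$ is strongly convex, then height $m$ suffices.*

*(ii) If $\dim H\ge m+2$, there are $\varphi_1,\dots,\varphi_m$ that satisfy (A2) and have Lipschitz gradients, for which no tower of height $m$ solves (1.1), even weakly.*

*Proof.* **Step 1: The upper bound.** We can always append the level $\frac12\|\cdot\|^2$, so it suffices to treat a strongly convex $\varphi_m$. Given $n_1,\dots,n_m$, define the strongly convex functions

$$\psi_m=\varphi_m,\qquad\psi_i=\varphi_i+\psi_{i+1}/n_{i+1}\quad(1\le i<m).$$

Let $y_0$ minimize $f+\psi_1/n_1$, and let $y_i$ minimize $\psi_i$ over $S_{i-1}$. By Lemma 2.4 (iv), $y_{i-1}\to y_i$ as $n_i\to\infty$. The point $y_m$ solves (1.1).

Let $x_{n_1,\dots,n_m}$ be the result of $n_1^2$ forward–backward steps for $f+\psi_1/n_1$, started at $0$. The strong convexity parameter $\sigma$ of $\psi_1$ does not depend on $n_1$. By Lemma 2.4 (iii),

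$$\|x_{n_1,\dots,n_m}-y_0\|\le(1+\sigma/n_1)^{-n_1^2}\|y_0\|\to0\quad\text{as }n_1\to\infty.$$

This proves (i).

**Step 2: A map that adds one quantifier.** Fix a bijection $(n,k)\mapsto[n,k]$ from $\mathbb N^2$ onto $\mathbb N$. Define $N:\Omega\to\Omega$ by

$$(N\omega)_n=1\iff\omega_{[n,k]}=0\text{ for some }k.$$

For every $j\ge0$ and every sequence $(E_n)$ of $\Sigma_j$ sets, there is a continuous map $\Theta:\Omega\to\Omega$ such that

$$(N^j\Theta(\omega))_n=1\iff\omega\in E_n. \tag{3.6}$$

For $j=0$, this equivalence defines $\Theta$. For $j\ge1$, write $E_n=\bigcup_k(\Omega\setminus E'_{[n,k]})$ with $E'_l\in\Sigma_{j-1}$, and take the map for $(E'_l)$ given by induction.

**Step 3: Each level evaluates this map once.** Order $\Omega$ coordinatewise. The set $\{(\omega,\eta):\eta\ge N\omega\}$ is closed, because a violation is witnessed by two coordinates. The function $v(\eta)=1+\sum_n3^{-n}\eta_n$ is continuous and strictly increasing, with values in $[1,3/2]$.

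Define $T(\eta)=\{1\}$ if the first zero of $\eta$ has an odd index, and $T(\eta)=\{0\}$ if it has an even index. If $\eta$ has no zero, put $T(\eta)=\{0,1\}$. The graph of $T$ is closed. With $\eta^0=\omega$, let

$$X_\omega=\big\{(v(\eta^1),\dots,v(\eta^m),b):\ \eta^i\ge N\eta^{i-1}\ (1\le i\le m),\ b\in T(\eta^m)\big\}\subset\mathbb R^{m+1}.$$

These sets are nonempty, and the map $\omega\mapsto X_\omega$ has a compact graph.

Let $X^k_\omega$ be the union of the $X_{\omega'}$ over all $\omega'$ that share the first $k$ entries of $\omega$. These compact sets decrease to $X_\omega$, so they eventually lie in any given neighborhood of it. Hence, the compact sets $K^k_\omega=\operatorname{conv}X^k_\omega$ decrease to $K_\omega=\operatorname{conv}X_\omega$.

Take orthonormal vectors $e_1,\dots,e_{m+2}$, and put $p=0$, $u=e_1$, $e=e_{m+2}$ and $W=\operatorname{span}\{e_2,\dots,e_{m+1}\}$. Identify $\mathbb R^{m+1}$ with $\mathbb R\times W$. The first coordinate is at least $1$ on $K^k_\omega$, so the hypotheses of Lemma 3.3 hold. Define

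$$\varphi_i(x)=\langle e_i,x\rangle+(\|x\|-3m)_+^2,\qquad i=1,\dots,m.$$

These functions satisfy (A2) and have Lipschitz gradients. Every $J_s(K_\omega)$ lies in the ball of radius $3m$, where $\varphi_i$ is the $i$th coordinate.

The minimizers of a linear functional over the convex hull of a compact set form the convex hull of its minimizers over that set. We may therefore minimize the coordinates successively over $X_\omega$. Since $v$ is strictly increasing, this forces $\eta^1=N\omega$, then $\eta^2=N^2\omega$, and so on. Consequently, if $S_0=J_s(K_\omega)$, every $x\in S_m$ satisfies

$$\langle e_{m+1},x\rangle\in\operatorname{conv}T(N^m\omega). \tag{3.7}$$

**Step 4: Diagonalization.** Suppose that a tower of height $m$ solves (1.1) weakly. Apply Lemma 3.3 to its procedures, with $\chi(x)=\min\{1,\langle e_{m+1},x\rangle_+\}$. By dominated convergence,

$$G(\omega)=\lim_{n_m\to\infty}\cdots\lim_{n_1\to\infty}\mathbb E\,\chi(x_{n_1,\dots,n_m}(\omega))$$

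is an $m$-fold limit of continuous functions. By (3.7), $G(\omega)=1$ if the first zero of $N^m\omega$ has an odd index, and $G(\omega)=0$ if it has an even index.

Let $U$ be the set in Lemma 2.6 (iii) for $\Sigma_{m+1}$. Write $\omega^{\rm o}$ and $\omega^{\rm e}$ for the odd- and even-indexed subsequences of $\omega$. The sets

$$B_{\rm o}=\{\omega:\omega\in U_{\omega^{\rm o}}\},\qquad B_{\rm e}=\{\omega:\omega\in U_{\omega^{\rm e}}\}$$

belong to $\Sigma_{m+1}$. Thus, there are $E_n\in\Sigma_m$ with

$$B_{\rm o}=\bigcup_{n\text{ odd}}(\Omega\setminus E_n),\qquad B_{\rm e}=\bigcup_{n\text{ even}}(\Omega\setminus E_n).$$

Take $\Theta$ from (3.6) with $j=m$, and put $\Gamma=G\circ\Theta$. By Lemma 2.6 (ii) and (iii), we can choose $\omega$ such that

$$U_{\omega^{\rm o}}=\{\Gamma<1\},\qquad U_{\omega^{\rm e}}=\{\Gamma>0\}.$$

These two sets cover $\Omega$, so $\omega\in B_{\rm o}\cup B_{\rm e}$. By (3.6), the sequence $N^m\Theta(\omega)$ has a zero.

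If its first zero has an odd index, then $\Gamma(\omega)=1$. However, in that case $\omega\in B_{\rm o}$, which means $\Gamma(\omega)<1$. If the index is even, then $\Gamma(\omega)=0$, whereas $\omega\in B_{\rm e}$ means $\Gamma(\omega)>0$. Both cases are impossible, which proves (ii). □

**Remark 3.7.** The bound for a strongly convex last level is also sharp when $m\ge2$ and $\dim H\ge m+1$. To see this, apply (ii) with $m-1$ levels and append $\frac12\|\cdot\|^2$. The solution is then unique, so even $\operatorname{dist}(x_n,S_m)\to0$ cannot be guaranteed.

## 4. Application: Hierarchical selection of classifier weights

### 4.1. Fit, sparsity and small weights

Let $x\in\mathbb R^d$ be the output weights of a classifier, and let $f\in\mathcal F$ be the training loss.

**Corollary 4.1.** *Let $d\ge3$.*

*(i) Given a norm on $\mathbb R^d$, some algorithm converges to a minimizer of $f$ of least norm for every $f\in\mathcal F$ if and only if the unit sphere of that norm contains no nondegenerate segment.*

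*(ii) For $\varphi_1=\|\cdot\|_1$ and $\varphi_2=\frac12\|\cdot\|_2^2$, the least height of a tower that solves (1.1) is two.*

*Proof.* For a norm, $D_1=\{0\}$ and (R) is the stated condition, so (i) follows from Theorem 3.5. The $\ell_1$-sphere contains segments, so height one is impossible in (ii). Height two suffices by Theorem 3.6 (i). □

Thus, $\ell_p$-selection is possible for $1<p<\infty$ and impossible for $p\in\{1,\infty\}$. In particular, no adaptive rule for $\lambda_{\rm reg}$ and the viscosity and inertial parameters makes the method of [1] converge to a loss minimizer of least $\ell_1$-norm for every $f\in\mathcal F$. This does not conflict with the theorem in [1], where $\lambda_{\rm reg}$ is fixed.

### 4.2. Weak convergence that cannot be made strong

Weakly convergent Fejér-monotone methods can be modified to converge strongly [23]. Bilevel optimization has no such general principle, even when the solution is unique.

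**Corollary 4.2.** *On $H=\ell^2$, let $m=1$ and*

$$\varphi_1(x)=\sum_{j\ge1}\frac{x_j^2}{j}+(\|x\|-1)_+^2.$$

*For every $f\in\mathcal F$, problem (1.1) has a unique solution, and Algorithm 1 converges weakly to it. No algorithm solves (1.1) strongly.*

*Proof.* The function $\varphi_1$ satisfies (A2) and is strictly convex, so the solution is unique and (R) holds. For the standard basis, $(e_1+e_n)/2\rightharpoonup e_1/2$ without norm convergence. The values of $\varphi_1$ along this sequence tend to $\varphi_1(e_1/2)=1/4>\min\varphi_1$. Thus, (K) fails, and Theorem 3.5 applies. □

### 4.3. Least-squares losses

The loss used in [1] is a finite-dimensional quadratic. Finitely many queries determine such a loss, so Corollary 4.1 gives no obstruction for that smaller class. In infinite dimensions, an obstruction remains for least squares, but it does not grow with the number of levels. The next theorem does not assume (A2).

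**Theorem 4.3.** *Restrict $f\in\mathcal F$ to the form $\frac12\|A_0x-b_0\|^2$, and let $\varphi_i(x)=\frac12\|A_ix-b_i\|^2$, where all the $A_i$ are bounded linear operators into Hilbert spaces.*

*(i) For every $m$, a tower of height two converges strongly to a point of $S_m$ whenever $S_m\ne\emptyset$.*

*(ii) Let $\dim H=\infty$, $m=1$ and $\varphi_1(x)=\frac12(\langle a,x\rangle-1)^2$ with $\|a\|=1$. Then $S_1\neq\emptyset$ for every such $f$, but no deterministic algorithm with first-order queries converges weakly to a point of $S_1$ for all of them.*

*Proof.* (i) Put $\varphi_0=f$, $B_i=A_i^*A_i$ and $\kappa=1+\sum_{i\ge1}\|B_i\|$. Let $P_i$ be the orthogonal projection onto $\bigcap_{j\le i}\ker A_j$, and let $P_{-1}=I$. By induction, $S_i$ is a translate of the range of $P_i$. Hence,

$$S_m=\{x:\ P_{i-1}\nabla\varphi_i(x)=0\text{ for }0\le i\le m\}.$$

Gradient descent for the quadratic $\frac12\sum_i\|P_{i-1}\nabla\varphi_i(x)\|^2$ reads

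$$z^{k+1}=z^k-\kappa^{-2}\sum_{i=0}^mB_iP_{i-1}\nabla\varphi_i(z^k),\qquad z^0=0.$$

For a self-adjoint operator $0\le M\le I$, the powers $(I-M)^k$ converge strongly to the projection onto $\ker M$. Therefore, $z^k$ converges strongly to a point of $S_m$. For the same reason, the contractions $P_{i,n}=(I-\kappa^{-1}\sum_{j\le i}B_j)^n$ converge strongly to $P_i$.

Let $x_{n,k}$ be the $k$th iterate obtained with $P_{i,n}$ in place of $P_i$. By induction on $k$, we have $x_{n,k}\to z^k$ as $n\to\infty$. Each $x_{n,k}$ needs finitely many queries, because $B_0v=\nabla f(v)-\nabla f(0)$.

(ii) The functional $\langle a,\cdot\rangle$ maps the affine set $S_0$ onto a point or onto $\mathbb R$, so $S_1\ne\emptyset$. For the lower bound, we use a resisting oracle in the manner of Nemirovsky and Yudin [24].

Run the procedures of the algorithm one after another, adding dummy queries so that there are infinitely many in total. Let $\rho\in\{1/2,2\}^{\mathbb N}$ and $v_1=a$. After the $j$th query, choose by a fixed rule a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to the first $j$ query points. Answer according to

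$$f_\rho(x)=\frac1{18}\sum_{l\ge1}\big(\langle v_{l+1},x\rangle-\rho_l\langle v_l,x\rangle\big)^2,$$

which belongs to $\mathcal F$. The $j$th answer involves only $v_1,\dots,v_{j+1}$ and $\rho_1,\dots,\rho_j$. Thus, the construction is consistent, and each output $x_n(\rho)$ is locally constant in $\rho$.

Suppose that the algorithm converges weakly to a solution for every $\rho$. Then $\sup_n\|x_n(\rho)\|<\infty$ for every $\rho$. By the Baire category theorem, this supremum is at most some $R$ for all $\rho$ with a certain finite initial segment.

Continue that segment with enough entries equal to $2$ that some product $\pi_j=\rho_1\cdots\rho_{j-1}$ exceeds $R$. Set all later entries equal to $1/2$. Then $\sum_j\pi_jv_j\in H$, where $\pi_1=1$, and both $f_\rho$ and $\varphi_1$ vanish at this point. Every solution $x$ therefore satisfies $\langle v_j,x\rangle=\pi_j$ for all $j$, so $\|x\|>R$. It cannot be the weak limit of points of norm at most $R$. □

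## 5. Conclusions

For known convex upper levels satisfying (A2) and an arbitrary smooth convex lower level, we characterized when a convergent algorithm exists, outside one two-dimensional case. Rotundity decides weak convergence, and rotundity together with the Kadec–Klee condition decides strong convergence (Theorem 3.5). When these conditions fail, the class of lower levels must be restricted, for example by an error bound. Inertia, adaptivity and randomization cannot replace such a restriction. In sufficiently high dimension, each further level costs exactly one more limit in the worst case (Theorem 3.6).

Three questions remain. The first is the case in which (R) fails only on two-dimensional sets $D_{i-1}$, where Lemma 3.3 has no room to hide the solution set. The second is to find the least height for each individual hierarchy, for instance a polyhedral one. The third is the classification without coercivity of $\varphi_1$.
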